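# Invariant Networks for Textured Motifs in Clutter: Global Guarantees by Unrolled Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchanan, Yan, Haber and Wright proved that gradient descent on a smoothed registration cost recovers an affine transformation of a planar image with one spike per channel and no clutter. Their rate is $1-1/(2\kappa)$, where $\kappa$ is a condition number, and they left textured motifs in clutter as an open problem. We give global guarantees, in any dimension, for all nonnegative motifs whose channel centroids are affinely spanning. Without clutter, their algorithm converges under a smoothing condition free of $\kappa$. With adversarial clutter of small mass, an unrolled Gauss–Newton network registers every invertible affine transformation at a depth logarithmic in the search range and the accuracy. It recovers motifs with $N$ unlabeled spikes per channel exactly, with no separation assumption. Its clutter tolerance and its error have the optimal dependence on $N$ up to logarithms. The main tool is a linearization estimate for smoothed images that needs no assumption on smoothness or curvature.

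## 1 Introduction

A vision system can remove a geometric nuisance by enumerating its possible values or by optimizing over them. Enumeration has a cost exponential in the number of parameters. Buchanan, Yan, Haber and Wright [BYHW22] therefore proposed building invariant networks from unrolled registration solvers. Their main result, Theorem 5.1 of that paper, proves linear convergence to the true affine transformation when each channel of the image is a single spike.

That model omits the two things that make registration hard. With one spike per channel, the channel index reveals which point corresponds to which. With no clutter, heavy smoothing costs nothing. Real feature maps have extended structure, repeated parts and false detections. Smoothing then helps the search but magnifies the effect of clutter, so a solver must pass through many scales without losing the motif at any of them. The discussion in [BYHW22] asks for a theory of this setting. We study the following form of the question:

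> **Can a shallow unrolled network find a textured motif in an arbitrary affine pose, in clutter, almost as accurately as any method can?**

We answer it affirmatively in the continuum, for clutter of small total mass.

1. **The original algorithm (Theorem 4.1).** The theorem of [BYHW22] extends to arbitrary textures and dimensions. On their spike model, our smoothing condition is always weaker, no longer involves $\kappa$, and gives a faster rate. A fixed preconditioner makes the convergence cubic on that model.
2. **Clutter (Theorem 4.2, the main result).** A coarse-to-fine network converges globally under adversarial clutter. Its clutter tolerance and its accuracy do not depend on the transformation.
3. **Optimality (Corollary 4.3, Proposition 4.4).** With $N$ spikes per channel, recovery is exact up to clutter mass of order $1/(N\log^{3/2}N)$, and no method tolerates $2/N$. For every admissible motif of bounded variation, the error at small clutter levels is optimal for that motif up to a dimensional constant.
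4. **General images (Theorem 5.1, Corollary 5.2).** For every image without a continuous symmetry, the cost has no spurious critical point within the smoothing width of the truth, up to a logarithm. For nonnegative grayscale motifs, a global guarantee follows after sampling only the orthogonal part of the transformation.

Section 2 reviews earlier work, and Section 3 describes the model and the network. Sections 4 and 5 state the global and local results. The proofs are in the appendices.

## 2 Related Work

**Multiscale registration.** Our layer is the Lucas–Kanade step [LK81] in its inverse compositional form [BM04]. Running such steps from coarse to fine is standard, and Wakin et al. [WDCB05] explain geometrically why it is needed for images with edges. Guarantees for translations appear in [LC01, VF13].

The closest general analysis is that of Vural and Frossard [VF14]. They treat $C^2$ patterns and general transformation models. They prove convergence when the initial error is small and the product of the noise level and a manifold curvature bound is small. For the affine group, our result is global, allows arbitrary measures, and needs no curvature hypothesis. After [BYHW22], Yi et al. [YZBM23] proved linear convergence for jointly aligning and factoring a rotated square. They also list clutter as future work.

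**Moments and point sets.** Without clutter, centroids of corresponding features determine an affine map in closed form. Hagege and Francos [HF10] develop this idea for images. A small amount of distant clutter can move a centroid arbitrarily far, so such formulas do not give our guarantees.

The smoothed $L^2$ cost is known in point set registration as kernel correlation [TK04]. It has been minimized globally over rigid motions by branch and bound [CP16]. Exact recovery with outliers is known when putative correspondences are given [AKD22, PKV22], which resembles our case $N=1$.

**Robust learning of affine maps.** Jia, Kothari and Vempala [JKV23] learn an affine image of the cube with optimal total variation error, in time polynomial in the dimension. We treat general templates in fixed dimension. The two results are incomparable.

**Tools from optimization.** Estimate (7) below is a version of the tangential cone condition of Hanke, Neubauer and Scherzer [HNS95]. The use of local norms with small changes of scale follows the path-following analysis of Nesterov and Nemirovskii [NN94]. The determinant potential in Appendix C is borrowed from the ellipsoid method. Our lower bounds use the standard two-point argument of robust statistics.

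## 3 Registration Primitives: Optimization and Unrolling

**Notation.** We work in $\mathbb R^d$, and $\mathcal B_r$ is the closed ball of radius $r$ about $0$. The letters $C$ and $\gamma$ denote large and small positive constants that depend only on $d$ and may change from line to line.

For an affine map or vector field $D(x)=Gx+h$, put $|D|=\max_{x\in\mathcal B_1}|D(x)|$. Then $\|G\|\le|D|$ and $|D(x)|\le|D|\max(1,|x|)$. The flow of $D$ is the affine map $e^{tD}$. If $|D|\le1/2$, then $e^{tD}\mathcal B_1\subset\mathcal B_2$ for $0\le t\le 1$, and $|e^D-I|\le2|D|$.

A signal $X=(X_1,\dots,X_c)$ is a tuple of finite signed measures, and $T_\#X$ is its channelwise pushforward. Let $g_\sigma$ be the centered gaussian density with covariance $\sigma^2I$. Fix $p\in\{1,2\}$, write $\operatorname{avg}_p a_i=(\frac1c\sum_i a_i^p)^{1/p}$, and define
$$
\|X\|_{\rm TV}=\operatorname{avg}_p |X_i|(\mathbb R^d),\qquad 
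\|X\|_\sigma=\operatorname{avg}_p\frac{\|g_\sigma*X_i\|_{L^p}}{\|g_\sigma\|_{L^p}} .
$$
The second norm also makes sense for derivatives of measures. Young's inequality gives $\|T_\#X\|_\sigma\le\|X\|_{\rm TV}$ for all $T$ and $\sigma$.

### 3.1 Data Model and Problem Formulation

We know a motif $X_o$ and observe a scene $X$ with
$$
(T_\star)_\#X=X_o+\Xi,\qquad\|\Xi\|_{\rm TV}\le\varepsilon. \tag{1}
$$
Here $T_\star(x)=A_\star x+b_\star$ is unknown and invertible. The clutter $\Xi$ may add or remove mass anywhere. We measure the error of an estimate $T$ by
$$\operatorname{err}(T)=|TT_\star^{-1}-I|.$$

For $p=2$, define the cost
$$
F_\sigma(T)=\sigma^2\|T_\#X-X_o\|_\sigma^2 .
$$
When $d=2$, this is $8\pi\sigma^4$ times the inverse-parameterized complementary smoothing cost of [BYHW22], wherever that cost is defined. Indeed, $|\det A|^{-1}(g_{\sigma_0}*X)\circ T^{-1}$ equals $T_\#X$ smoothed with covariance $\sigma_0^2AA^*$, and their outer filter supplies the remaining $\sigma^2I-\sigma_0^2AA^*$.

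### 3.2 Computational Primitive: Linearized Registration

Let $\mathcal L_DX=-\operatorname{div}(DX)$ be the derivative of $e^{tD}_\#X$ at $t=0$. Define
$$
\langle D\rangle_\sigma=\|\mathcal L_DX_o\|_\sigma,\qquad 
\alpha(\sigma)=\min_{|D|=1}\sigma\langle D\rangle_\sigma .
$$
The *sensitivity* $\alpha(\sigma)$ is the least first-order change in the smoothed motif caused by a motion of size $\sigma$.

Fix a finest scale $\sigma_{\min}\in[0,1]$. We call $\alpha\in(0,1]$ *admissible* if $\alpha\le\alpha(\sigma)$ for every positive $\sigma\in[\sigma_{\min},1]$, and we set
$$L=4+\log(1/\alpha).$$

Each layer computes an affine vector field
$$
\widehat D=\mathrm{GN}_\sigma(T)\in\operatorname*{argmin}_V\|T_\#X-X_o-\mathcal L_VX_o\|_\sigma .
$$
We use only one property of this step, which follows from the triangle inequality:
$$
\langle\widehat D-V\rangle_\sigma\le C\,\|T_\#X-X_o-\mathcal L_VX_o\|_\sigma\quad\text{for all }V. \tag{2}
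$$
For $p=2$, the step correlates the residual with $d(d+1)$ precomputed filters. For $p=1$, it can be replaced by a step of the same form. Indeed, Auerbach's lemma and the Hahn–Banach theorem give a linear projection onto $\{\mathcal L_VX_o\}$ of norm at most $d(d+1)$, and this projection also satisfies (2).

### 3.3 The Unrolled Network

Suppose the channels of $X_o$ are probability measures on $\mathcal B_1$, with centroids $v_i$. Put
$$
s=\min_{|D|=1}\operatorname{avg}_p|D(v_i)|\le1 .
$$
Then $s>0$ exactly when the centroids affinely span $\mathbb R^d$. For spikes this is the rank condition of [BYHW22].

We assume known bounds $R$ and $\Gamma$ with
$$
|T_\star^{-1}|\le R,\qquad R^d|\det A_\star|\le\Gamma. \tag{3}
$$
Thus the object lies in $\mathcal B_R$, and $\Gamma\geq 1$ bounds the ratio of the volume of that ball to the volume of $T_\star^{-1}\mathcal B_1$.

For an affine map $S$, let $\operatorname{clip}(S)$ keep the translation of $S$ and raise to $1/2$ every singular value of its linear part that is below $1/2$.

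> **Algorithm 1.** Let $C_0$ be a large constant depending only on $d$. Start from $T(x)=x/R$.
>
> *Coarse layers.* With $\sigma=C_0/s$, repeat $\lceil C_0(\log\Gamma+L)\rceil$ times:
> $$T\leftarrow\operatorname{clip}\big(I+\mathrm{GN}_\sigma(T)\big)^{-1}T.$$
>
> *Fine layers.* Set $T_0=T$ and $\sigma_k=\max(e^{-k/L},\sigma_{\min})$. For $k\ge0$, set
> $$T_{k+1}=e^{-\mathrm{GN}_{\sigma_k}(T_k)}\,T_k.$$

## 4 Guaranteed, Efficient Registration of Textured Motifs

### 4.1 Gradient Descent without Clutter

We first keep the cost and the algorithm of [BYHW22]. Let $p=2$ and $\Xi=0$, and let the $X_i$ be compactly supported probability measures with centroids $u_i$. Identify $T$ with the matrix $[A,b]$ acting on $\bar x=(x,1)$. Write $\|V\|_Q^2=\operatorname{tr}(VQV^*)$, and assume
$$M=\tfrac1c\textstyle\sum_i\bar u_i\bar u_i^*\succ0.$$

Draw $i$ uniformly, then draw $x,x'$ independently from $X_i$. Set
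$$
K=\max_{V\ne0}\frac{(\mathbb E|V\bar x|^4)^{1/4}}{\|V\|_M},\qquad\rho=\big(\mathbb E|A_\star(x-x')|^4\big)^{1/4}.
$$
Both numbers depend only on the motif. Finally, let
$$
\eta(r)=\begin{cases}K^4r^2/(4\sigma^2)&\text{if every channel is one spike},\\ (3K^2\rho^2+4K^4r^2)/\sigma^2&\text{otherwise.}\end{cases}
$$

**Theorem 4.1 (Textured Model, Affine Transforms, $L^2$).** *Let $P$ be symmetric with $\kappa^{-1}M^{-1}\preceq P\preceq M^{-1}$. From any $T_0$, run*
$$T_{k+1}=T_k-\nabla F_\sigma(T_k)P,$$
*and put $r_k=\|T_k-T_\star\|_M$. Suppose $\sigma$ is large enough that $\bar\eta:=\eta(\sqrt{3/2}\,r_0)\le(3d+3)^{-1/2}$. Then*
$$
\|T_k-T_\star\|_{P^{-1}}\le\Big(1-\frac{1-\bar\eta}{\kappa}\Big)^k\|T_0-T_\star\|_{P^{-1}} .
$$
*If $P=M^{-1}$, then also $r_{k+1}\le\eta(r_k)\,r_k$.*

To compare with [BYHW22], take $d=2$, centered spikes $U=[u_1,\dots,u_c]$, $T_0=[I,0]$, and $P=\operatorname{diag}(c\,s_{\max}(U)^{-2}I,\,1)$. This gives exactly their iteration and their norm, with $\kappa=s_{\max}(U)^2/s_{\min}(U)^2$. Put
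$$B=c\max_i|u_i|^2/s_{\min}(U)^2\ge\kappa+1\ge2.$$

- Their smoothing condition implies $\sigma^2\ge2Br_0^2$ and yields the rate $1-1/(2\kappa)$.
- Our condition is $\sigma^2\ge\frac98K^4r_0^2$ and yields the rate $1-2/(3\kappa)$.

By Cauchy–Schwarz, $K^4\le\max_i\bar u_i^*M^{-1}\bar u_i\le\min(c,1+B)$. Since $\frac98(1+B)<2B$, our condition is always weaker. It holds for $\sigma^2\ge\frac98c\,r_0^2$ however large $\kappa$ is.

With $P=M^{-1}$, relative accuracy $\delta$ takes $O(\log\log(1/\delta))$ steps for spikes and $O(\log(1/\delta))$ steps for textures. The bound of [BYHW22] is $O(\kappa\log(1/\delta))$, for spikes only.

### 4.2 Global Registration in Clutter

**Theorem 4.2 (Textured Model, Affine Transforms, Adversarial Clutter).** *Let the channels of $X_o$ be probability measures on $\mathcal B_1$, with $s>0$.*

*(a) Let $\alpha$ be admissible and let $\varepsilon\le\gamma s^2\alpha/L$. For every $T_\star$ and $\Xi$ satisfying (1) and (3), the fine layers of Algorithm 1 satisfy*
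$$
\operatorname{err}(T_k)\le\sigma_k\Big(2^{-2^k}+\frac{C\varepsilon}{\alpha(\sigma_k)}\Big)\qquad(k\ge0). \tag{4}
$$

*(b) Suppose each channel is supported in a union of $N$ balls of radius $\sigma$, and put $\ell=\log(2N/s)$. Then*
$$
\alpha(\sigma)\ge\frac{\gamma s}{N\sqrt\ell}\quad(p=1),\qquad\qquad \alpha(\sigma)\ge\frac{\gamma s}{N^{3/2}\ell^{(d+2)/4}}\quad(p=2). \tag{5}
$$

By (b), an admissible $\alpha$ exists for every $\sigma_{\min}>0$. So the centroid condition is the only nondegeneracy assumption on the texture. The transformation may include reflections and arbitrarily strong shears. It enters the guarantee only through the term $\log\Gamma$ in the depth.

**Corollary 4.3.** *Let $p=1$. Suppose each channel is supported in $N$ balls of radius $\sigma_{\min}\in[0,1]$, and*
$$\varepsilon\le\frac{\gamma s^3}{N\ell^{3/2}}.$$
*Take $\alpha$ from (5). For any $\delta\in(0,1/2)$, after $C(\log\Gamma+\ell\log(1/\delta))$ layers in total, Algorithm 1 has*
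$$
\operatorname{err}\le\delta+C\frac{\sqrt\ell}{s}\,\varepsilon N\sigma_{\min}. \tag{6}
$$
*In particular, if each channel consists of at most $N$ spikes, we may take $\sigma_{\min}=0$, and the iterates converge linearly to $T_\star$ itself.*

The spikes may have any nonnegative weights and be arbitrarily close together. No correspondence within a channel is given. The corollary therefore covers occurrence maps in which a detector responds to several similar parts, the situation behind the detection failures reported in [BYHW22, §4.4].

### 4.3 Optimality

**Proposition 4.4.** *Let $p=1$, $R=2$ and $\Gamma=4^d$. The lower bounds below hold for every estimator, in the worst case over (1) and (3). In (a) and (b), $s$ is a positive constant depending only on $d$.*

*(a) For every $N$, there is a motif with $N$ spikes per channel for which the error at $\varepsilon=2/N$ is at least $1/(3N)$.*

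*(b) If $0<N\sigma\le1$, there is a motif whose channels each lie in $N$ balls of radius $\sigma$ and for which the error is at least $\varepsilon N\sigma/6$ for every $\varepsilon\le1$.*

*(c) Let $X_o$ be any motif as in Theorem 4.2 whose channels have densities of bounded variation. Put $\beta=\min_{|D|=1}\|\mathcal L_DX_o\|_{\rm TV}$. For all $\varepsilon\le\varepsilon_0(X_o)$, the error is at least $\varepsilon/(6\beta)$, while Algorithm 1 with a suitable $\sigma_{\min}$ has $\limsup_k\operatorname{err}(T_k)\le C\varepsilon/\beta$.*

For fixed $s$, the tolerance in Corollary 4.3 is thus optimal up to a factor of order $\ell^{3/2}$. The error (6) is optimal up to a factor of order $\ell^{1/2}$.

## 5 Basin of Attraction for General Motifs

The analysis of the fine layers uses neither positivity nor centroids.

**Theorem 5.1 (Arbitrary Motifs, Local Registration).** *Let $X_o$ be any signal supported in $\mathcal B_1$ with $\|X_o\|_{\rm TV}\le1$.*

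*(a) Let $0<\sigma\le1$ and $0<\alpha\le\min(1,\alpha(\sigma))$, and put $\Lambda=\sqrt L/\sigma+L$. If $|D|\le\gamma/\Lambda$, then*
$$
\|e^D_\#X_o-X_o-\mathcal L_DX_o\|_\sigma\le C\Lambda|D|\,\langle D\rangle_\sigma. \tag{7}
$$
*If also $p=2$, $\Xi=0$ and $D\neq0$, then $e^DT_\star$ is not a critical point of $F_\sigma$.*

*(b) Let $\alpha$ be admissible, and suppose $\operatorname{err}(T_0)+\varepsilon\le\gamma\alpha/L$. Then the fine layers started at $T_0$ satisfy (4), and*
$$\|(T_k)_\#X-X_o\|_{\sigma_k}\le2^{-2^k}+C\varepsilon.$$

Taylor's theorem alone bounds the left side of (7) by $C|D|^2/\sigma^2$. That bound certifies the linearization only for $|D|\lesssim\alpha\sigma$, and it leads to a clutter tolerance of order $\alpha^2$. Estimate (7) says that a motion with a weak first-order effect also has a weak second-order effect. It certifies $|D|\lesssim\sigma/L$ and gives tolerance $\alpha/L$. This gain is what brings Corollary 4.3 within logarithms of the lower bound.

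Now consider motifs with $s=0$, such as grayscale images. Suppose the channels are compactly supported probability measures and $\mathcal L_DX_o\ne0$ for all $D\ne0$, so that the motif has no continuous affine symmetry.

Such a motif does not lie in a hyperplane. We can therefore choose its coordinates so that it lies in $\mathcal B_1$ and its channel average has mean $0$ and covariance $a^2I$, with $a>0$. Gaussian convolution is injective, so $\alpha(\sigma)$ is positive. It is also continuous, so an admissible $\alpha$ exists for every $\sigma_{\min}>0$.

**Corollary 5.2.** *For such a motif, assume (1), (3) and $\varepsilon\le\gamma a^2\alpha/L$. Using $C(1+\log\Gamma)$ warps and windowed moment computations, one can produce at most $C(L/\alpha)^{d(d-1)/2}$ initializations, at least one of which satisfies the conclusions of Theorem 5.1(b).*

In the plane this requires $O(L/\alpha)$ parallel copies of the fine layers, regardless of the search range.

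## 6 Discussion

**Heavier backgrounds.** Our clutter is arbitrary in shape but small in mass. Proposition 4.4 shows that this restriction is necessary against an adversary. It does exclude a natural background whose mass exceeds that of the motif, which would require a statistical model.

**Constants and losses.** We have not tracked the dependence on $d$, and we do not claim that the powers of $s$ are optimal. The results in clutter concern Gauss–Newton layers, and the matching lower bounds concern $p=1$. For $p=2$, the tolerance we prove is of order $N^{-3/2}$ up to logarithms.

**Discretization.** Like the theorem of [BYHW22], our results concern mass-preserving warps in the continuum. On a pixel grid, interpolation error will limit the useful value of $\sigma_{\min}$. We have not analyzed this effect or run experiments.

## Appendix A. Proof of Theorem 4.1

**Decomposing the cost.** Let $h(z)=2\sigma^2(1-e^{-|z|^2/4\sigma^2})$ and $E=T-T_\star$. The formula for the inner product of two gaussians gives
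$$
F_\sigma(T)=\mathbb E\big[h(T\bar x-T_\star\bar x')-\tfrac12h(A(x-x'))-\tfrac12h(A_\star(x-x'))\big].
$$
Write $h(z)=|z|^2/2-q(z)$. In the quadratic terms, the within-channel covariances cancel. Hence
$$
F_\sigma(T)=\tfrac12\|E\|_M^2-Q_1(T)+Q_2(T)+\text{const},
$$
where
$$
Q_1=\mathbb E\,q\big(E\bar x+A_\star(x-x')\big),\qquad Q_2=\tfrac12\mathbb E\,q\big(E(\bar x-\bar x')+A_\star(x-x')\big).
$$
With $t=|z|^2/4\sigma^2$, we have
$$
0\preceq\nabla^2q(z)=(1-e^{-t})I+e^{-t}\frac{zz^*}{2\sigma^2}\preceq\frac{3|z|^2}{4\sigma^2}I .
$$
Put $r=\|E\|_M$. For $\|V\|_M=1$, the Cauchy–Schwarz and Minkowski inequalities give
$$
0\le\nabla^2Q_1[V,V]\le\frac{3K^2(\rho+Kr)^2}{4\sigma^2},\qquad0\le\nabla^2Q_2[V,V]\le\frac{3K^2(\rho+2Kr)^2}{2\sigma^2}.
$$
The difference of these two forms is bounded in absolute value by the larger bound. For single spikes, $Q_2=0$ and $\rho=0$, so only the first bound is needed.

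Let $H$ be the average of $\nabla^2F_\sigma$ over the segment from $T_\star$ to $T$. Since $T_\star$ minimizes $F_\sigma$, we have $\nabla F_\sigma(T)=H[E]$. Integrating the bounds along the segment gives
$$
\big|H[V,V]-\|V\|_M^2\big|\le\eta(r)\|V\|_M^2. \tag{8}
$$

**The iterates stay bounded.** Choose an orthogonal $O$ with $O^*M^{1/2}PM^{1/2}O=\operatorname{diag}(\pi_j)$, where $\pi_j\in[1/\kappa,1]$. Let $e_1,\dots,e_{d+1}$ be the columns of $EM^{1/2}O$, so that $\sum_j|e_j|^2=r^2$. By (8), one step has the form
$$
e_j^+=(1-\pi_j)e_j-\pi_jz_j,\qquad\textstyle\sum_j|z_j|^2\le\eta(r)^2r^2. \tag{9}
$$
Thus $|e_j^+|\le\max(|e_j|,\eta(r)r)$.

Set $\bar r^2=3r_0^2/2$ and suppose $r_0,\dots,r_k\le\bar r$. Each column at step $k+1$ then has norm at most the larger of its initial norm and $\bar\eta\bar r$. Therefore
$$r_{k+1}^2\le r_0^2+(d+1)\bar\eta^2\bar r^2\le\bar r^2.$$
By induction, $\eta(r_k)\le\bar\eta$ for all $k$.

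**Contraction.** The map $V\mapsto H[V]P$ is self-adjoint for the inner product of $\|\cdot\|_{P^{-1}}$. By (8), its spectrum lies in $[(1-\bar\eta)/\kappa,\,1+\bar\eta]$. Each step therefore contracts this norm by the factor
$$\max\big(1-(1-\bar\eta)/\kappa,\ \bar\eta\big)=1-(1-\bar\eta)/\kappa.$$
If $P=M^{-1}$, every $\pi_j$ equals $1$, and (9) gives the last claim. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 A Bernstein Inequality for Affine Motions

**Lemma B.1.** *Let $0<\sigma\le1$, $L\ge4$ and $\Lambda=\sqrt L/\sigma+L$. Let $m=\operatorname{div}w$, where the channels of $w$ are finite vector measures supported in $\mathcal B_2$. Put*
$$Z=\|m\|_\sigma+e^{-L}\|w\|_{\rm TV}/\sigma.$$
*Then, for every affine $D$ and every $\sigma'\in[e^{-1/L}\sigma,\sigma]$,*
$$
\|\mathcal L_Dm\|_\sigma\le C\Lambda|D|Z,\qquad\|m\|_{\sigma'}\le CZ .
$$

*Proof.* By Minkowski's inequality it suffices to treat one channel. Write $\|\cdot\|$ for the $L^p$ norm divided by $\|g_\sigma\|_{L^p}$. Put $f=g_\sigma*m$, $\lambda=2\sqrt L$ and $\tau=\sigma'/\sigma$. Fix a smooth $\chi$ that equals $1$ on $\mathcal B_1$ and is supported in $\mathcal B_2$. Let $\Pi$ be the Fourier multiplier $\chi(\sigma\omega/\lambda)$.

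*High frequencies.* We have $(1-\Pi)g_{\sigma'}=\sigma^{-d}\psi(\cdot/\sigma)$, where
$$\widehat\psi(\omega)=(1-\chi(\omega/\lambda))e^{-\tau^2|\omega|^2/2}.$$
This function vanishes for $|\omega|\le\lambda$, and $\tau^2\ge e^{-1/2}>0.6$. Each fixed Schwartz seminorm of $\psi$ is therefore $O(e^{-\lambda^2/4})=O(e^{-L})$. Moving the divergence onto the kernel and applying Young's inequality gives
$$
\|\nabla^j(1-\Pi)(g_{\sigma'}*m)\|\le C\sigma^{-j-1}e^{-L}\|w\|_{\rm TV}\le C\sigma^{-j}Z,\qquad j=0,1,2. \tag{10}
$$

*Change of scale.* The function $\Pi(g_{\sigma'}*m)$ is obtained from $f$ by the multiplier $\chi(\zeta)e^{\theta|\zeta|^2}$, where $\zeta=\sigma\omega/\lambda$ and
$$0\le \theta=\lambda^2(1-\tau^2)/2\le4.$$
The kernels of these multipliers have uniformly bounded $L^1$ norm. Together with (10), this gives $\|g_{\sigma'}*m\|\le CZ$. Since $\|g_{\sigma'}\|_{L^p}\ge\|g_\sigma\|_{L^p}$, the second claim follows.

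*Derivatives.* Young's inequality gives $\|\nabla^j\Pi f\|\le C(\lambda/\sigma)^j\|f\|$. Combining this with (10) at $\sigma'=\sigma$ yields
$$
\|\nabla^jf\|\le C(\lambda/\sigma)^jZ,\qquad j=0,1,2. \tag{11}
$$
Let $G$ be the linear part of $D$. Using $D(y)=D(x)-G(x-y)$ and $zg_\sigma(z)=-\sigma^2\nabla g_\sigma(z)$, we get $g_\sigma*(Dm)=Df+\sigma^2G\nabla f$. Taking the divergence,
$$
-g_\sigma*\mathcal L_Dm=D\cdot\nabla f+(\operatorname{tr}G)f+\sigma^2\operatorname{tr}(G\nabla^2f).
$$
By (11), the last two terms have norm at most $CL|D|Z$. On the set $|x|\le2+\lambda\sigma$, the first term has norm at most
$$C|D|(2+\lambda\sigma)(\lambda/\sigma)Z\le C\Lambda|D|Z.$$

Outside that set, every $y\in\mathcal B_2$ satisfies $|x-y|\ge\lambda\sigma$ and $|D(x)|\le|D|(2+|x-y|/\sigma)$. Also $|\nabla f(x)|\le\int\|\nabla^2g_\sigma(x-y)\|_{\rm op}\,d|w|(y)$. Minkowski's inequality and the gaussian tail bound then bound this part by
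$$C|D|\sigma^{-2}e^{-\lambda^2/4}\|w\|_{\rm TV}\le C|D|Z/\sigma.$$
This proves the first claim. ∎

### B.2 Part (a)

For $0\le t\le1$, let
$$m_t=\tfrac{d}{dt}e^{tD}_\#X_o=\mathcal L_D\big(e^{tD}_\#X_o\big).$$
After convolution with $g_\sigma$, this is a smooth curve in $L^p$. It satisfies $\dot m_t=\mathcal L_Dm_t$ and $\|m_0\|_\sigma=\langle D\rangle_\sigma$.

We can write $m_t=\operatorname{div}w_t$ with $w_t=-D\,e^{tD}_\#X_o$. This measure is supported in $\mathcal B_2$, and $\|w_t\|_{\rm TV}\le2|D|$. The choice of $L$ gives
$$
2e^{-L}|D|/\sigma\le\alpha|D|/\sigma\le\langle D\rangle_\sigma. \tag{12}
$$
Lemma B.1 now yields
$$\|\dot m_t\|_\sigma\le C\Lambda|D|\big(\|m_t-m_0\|_\sigma+2\langle D\rangle_\sigma\big).$$
Since $\Lambda|D|\le\gamma$, Grönwall's inequality gives $\|m_t-m_0\|_\sigma\le C\Lambda|D|\langle D\rangle_\sigma$. Integrating over $t$ proves (7).

For small $\gamma$ we have $\|m_t-m_0\|_\sigma\le\langle D\rangle_\sigma/5$. When $p=2$, the derivative of $\frac12\|e^{tD}_\#X_o-X_o\|_\sigma^2$ at $t=1$ is the inner product of $\int_0^1m_t\,dt$ with $m_1$. This is at least $(1-\frac25-\frac1{25})\langle D\rangle_\sigma^2>0$, so $e^DT_\star$ is not critical. ∎

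### B.3 Part (b)

**A local norm.** At each scale $\sigma$ in use, define the norm $n_\sigma(V)=L\langle V\rangle_\sigma/\alpha$. Since $\sigma\Lambda\le2L$,
$$
\Lambda|V|\le2n_\sigma(V). \tag{13}
$$
Represent the field $Gx+h$ by the matrix $\left(\begin{smallmatrix}G&h\\0&0\end{smallmatrix}\right)$. Flows are then matrix exponentials, and $\mathcal L_{[V,W]}=\mathcal L_V\mathcal L_W-\mathcal L_W\mathcal L_V$.

Apply Lemma B.1 to $m=\mathcal L_WX_o$, for which $Z\le2\langle W\rangle_\sigma$ by (12), and likewise to $\mathcal L_VX_o$. With (13), this gives
$$
n_\sigma([V,W])\le Cn_\sigma(V)n_\sigma(W),\qquad n_{\sigma_{k+1}}(W)\le Cn_{\sigma_k}(W). \tag{14}
$$

Dynkin's formula [Dyn47] states that, for matrices $V,W$ near $0$,
$$\log(e^Ve^W)=V+W+\textstyle\sum_{j\ge2}Y_j.$$
Here $Y_j$ is a linear combination of iterated brackets of length $j$ in $V$ and $W$. The absolute values of its coefficients sum to at most $C^j$. By (13) and (14), whenever $n_\sigma(V)+n_\sigma(W)\le\gamma$,
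$$
n_\sigma\big(\log(e^Ve^W)-V-W\big)\le C\big(n_\sigma(V)+n_\sigma(W)\big)^2. \tag{15}
$$

**One layer.** Suppose $T_kT_\star^{-1}=e^{D_k}$. Put $x_k=n_{\sigma_k}(D_k)$ and $\nu=L\varepsilon/\alpha$, and assume both are small. We have
$$(T_k)_\#X=e^{D_k}_\#X_o+e^{D_k}_\#\Xi,$$
and the last term has norm at most $\varepsilon$. Combining (2), (7) and (13) gives
$$
n_{\sigma_k}(\widehat D-D_k)\le C(x_k^2+\nu).
$$
The next residual map is $e^{-\widehat D}e^{D_k}$. Let $D_{k+1}$ be its logarithm. By (15) and the second bound in (14), there is a constant $C_1\ge1$ such that
$$
x_{k+1}\le C_1(x_k^2+\nu)\qquad\text{whenever }x_k,\nu\le1/C_1 .
$$

**Induction.** Put $y_k=2C_1x_k$ and $\nu'=2C_1^2\nu$. The recursion becomes $y_{k+1}\le y_k^2/2+\nu'$.

Let $D_0=\log(T_0T_\star^{-1})$. Since $\sigma_0=1$, we have $\langle D_0\rangle_1\le C|D_0|\le C\operatorname{err}(T_0)$. For small $\gamma$, the hypothesis therefore gives $y_0\le1/2$ and $\nu'\le1/4$.

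If $y_k\le2^{-2^k}+2\nu'$, then $y_k\le1$, so the recursion applies and
$$y_{k+1}\le2^{-2^{k+1}}+4\nu'^2+\nu'\le2^{-2^{k+1}}+2\nu'.$$
Hence, for all $k$,
$$
\langle D_k\rangle_{\sigma_k}\le\tfrac\alpha2\,2^{-2^k}+C\varepsilon.
$$
Now (4) follows from $\operatorname{err}(T_k)\le2|D_k|\le2\sigma_k\langle D_k\rangle_{\sigma_k}/\alpha(\sigma_k)$. If $C_1$ is chosen large enough, (7) and (13) bound the residual by $2\langle D_k\rangle_{\sigma_k}+\varepsilon$, which gives the last claim. ∎

## Appendix C. Proof of Theorem 4.2 and Its Corollaries

### C.1 Part (a)

We show that the coarse layers meet the hypothesis of Theorem 5.1(b). Let $\sigma=C_0/s$, $S=TT_\star^{-1}$ and $\widehat S=I+\mathrm{GN}_\sigma(T)$.

**Each coarse layer estimates $S$.** For point masses, Taylor's theorem and scaling give
$$
\|\delta_{x+z}-\delta_x+\operatorname{div}(z\delta_x)\|_\sigma\le\frac{C|z|^2}{\sigma^2},\qquad\|\operatorname{div}(z(\delta_x-\delta_0))\|_\sigma\le\frac{C|z||x|}{\sigma^2}.
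$$
Also $\|\operatorname{div}(z\delta_0)\|_\sigma\ge0.7|z|/\sigma$. The exact constant is $\sqrt{2/\pi}$ for $p=1$ and $1/\sqrt2$ for $p=2$.

Integrate the second estimate against $X_{o,i}$ with $z=V(x)$, and use $\int V\,dX_{o,i}=V(v_i)$. For large $C_0$,
$$
\langle V\rangle_\sigma\ge\Big(\frac{0.7s}{\sigma}-\frac C{\sigma^2}\Big)|V|\ge\frac{s|V|}{2\sigma}.
$$
Integrate the first estimate with $z=S(x)-x$, and apply (2) with $V=S-I$. This gives
$$
|\widehat S-S|\le\frac{C\sigma}{s}\Big(\frac{|S-I|^2}{\sigma^2}+\varepsilon\Big),
$$
with $C$ independent of $C_0$. Let $\zeta=1/(20d)$. Choosing $C_0$ large, and then $\gamma$ small, we obtain
$$
|\widehat S-S|\le\frac\zeta{20}|S-I|^2+\varepsilon',\qquad\varepsilon':=\frac{CC_0\varepsilon}{s^2}\le\frac\zeta2. \tag{16}
$$
In particular, $|\widehat S-S|\le\zeta$ whenever $|S|\le2$.

**The motif stays in view.** Let $\widehat A$ and $\widetilde A$ be the linear parts of $\widehat S$ and $\operatorname{clip}(\widehat S)$. The next residual map is
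$$
S^+(x)=\widetilde A^{-1}\widehat Ax+\widetilde A^{-1}(S-\widehat S)(x). \tag{17}
$$
Here $\|\widetilde A^{-1}\widehat A\|\le1$ and $\|\widetilde A^{-1}\|\le2$. Initially $|S|\le1$ by (3). By induction, $|S|\le1+2\zeta$ and $\|\widehat A\|\le1+3\zeta$ at every coarse layer.

**Clipping stops.** If a layer clips some singular value, then
$$|\det\widetilde A|\le\tfrac12(1+3\zeta)^{d-1}\le\tfrac23.$$
The absolute determinant of the linear part of $S$ then grows by a factor of at least $3/2$. It starts at $1/\Gamma$ or more and never exceeds $(1+2\zeta)^d\le2$. So a layer without clipping occurs among the first $1+\log_{3/2}(2\Gamma)$ layers.

After such a layer, (17) gives $|S^+-I|\le2|\widehat S-S|\le2\zeta$. The next estimate is within $3\zeta<1/2$ of $I$, so it is not clipped either. The same holds for all later layers.

From then on, (16) gives $|S^+-I|\le\frac12|S-I|+2\varepsilon'$. After $j$ further layers,
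$$
\operatorname{err}(T)\le2^{-j}+4\varepsilon'.
$$
Let $\gamma_1$ be the constant in Theorem 5.1(b), which does not depend on $C_0$. Since $\alpha/L\ge e^{-2L}$, a large $C_0$ provides enough layers to make $2^{-j}\le\gamma_1\alpha/(2L)$. A small $\gamma$ then makes $4\varepsilon'+\varepsilon\le\gamma_1\alpha/(2L)$. Theorem 5.1(b) now gives (4). ∎

### C.2 Part (b)

Fix $D$ with $|D|=1$. Let $\mu$ be a channel with centroid $v$, supported in balls of radius $\sigma$ about $x_1,\dots,x_N$. Choose a unit vector $e$ with $e\cdot D(v)=|D(v)|$. We construct a small test function whose gradient is close to $e$ on the support of $\mu$.

Let $\xi$ be a standard gaussian vector. Choose $\lambda=C\sqrt\ell\geq 1$ so that
$$(2N+2)\,\mathbb P(|\xi|\ge\lambda)\le s/2.$$
Put $r=(1+\lambda)\sigma$. Let $\Omega$ be the union of the open balls of radius $r$ about the $x_j$, and let $J=\{e\cdot x:x\in\Omega\}$. Define
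$$
\Psi(x)=\operatorname{length}\big(J\cap(-\infty,e\cdot x]\big)\,\Big(1-\frac{\operatorname{dist}(x,\Omega)}r\Big)_+ .
$$
This function is Lipschitz, satisfies $0\le\Psi\le2Nr$, and is supported in $N$ balls of radius $2r$. Moreover $\nabla\Psi=e$ on $\Omega$, and $|\nabla\Psi|\le1+2N$ almost everywhere.

Let $\phi=g_\sigma*\Psi$. For $x$ in the support of $\mu$, the identity $\nabla\phi(x)=\mathbb E\nabla\Psi(x+\sigma\xi)$ gives $|\nabla\phi(x)-e|\le s/2$. With $1/p'=1-1/p$, Hölder's inequality yields
$$
|D(v)|-\frac s2\le\int D\cdot\nabla\phi\,d\mu=\int(g_\sigma*\mathcal L_D\mu)\,\Psi\le\|\mathcal L_D\mu\|_\sigma\,\|g_\sigma\|_{L^p}\|\Psi\|_{L^{p'}}.
$$
The size and support of $\Psi$ give
$$
\|g_\sigma\|_{L^p}\|\Psi\|_{L^{p'}}\le C\sigma^{-d/p'}\,Nr\,(Nr^d)^{1/p'}\le C\sigma N^{1+1/p'}\lambda^{1+d/p'}.
$$
Applying $\operatorname{avg}_p$ over the channels, we get
$$s/2\le CN^{1+1/p'}\lambda^{1+d/p'}\,\sigma\langle D\rangle_\sigma,$$
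which is (5). ∎

### C.3 Proof of Corollary 4.3

The same $N$ centers give a cover at every scale $\sigma\ge\sigma_{\min}$. So the lower bound in (5) is an admissible $\alpha$, and $L\le C\ell$. The hypothesis on $\varepsilon$, with a small enough constant, implies that of Theorem 4.2(a), and in particular $\varepsilon\le\alpha$. Then (4) gives
$$
\operatorname{err}(T_k)\le2^{-2^k}+Ce^{-k/L}+C\sigma_{\min}\varepsilon/\alpha .
$$
Taking $k\ge CL\log(1/\delta)$ proves (6). ∎

### C.4 Proof of Corollary 5.2

Start from $T(x)=x/R$, and write $S=TT_\star^{-1}$ as $Ax+b$. Let $Y$ be the channel average of $T_\#X$, and compute
$$
\widehat b=\int_{\mathcal B_2}x\,dY,\qquad\widehat\Sigma=a^{-2}\Big(\int_{\mathcal B_2}xx^*dY-\widehat b\,\widehat b^*\Big).
$$
If $|S|\le2$, the window contains the whole warped motif. Hence $|\widehat b-b|\le2\varepsilon$ and $\|\widehat\Sigma-AA^*\|\le\varepsilon'':=C\varepsilon/a^2$.

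Raise to $1/4$ every eigenvalue of $\widehat\Sigma$ below $1/4$, and let $\widetilde A$ be the positive square root of the result. Replace $T$ by $x\mapsto\widetilde A^{-1}(T(x)-\widehat b)$. Then
$$|b^+|\le4\varepsilon,\qquad A^+(A^+)^*\preceq(1+4\varepsilon'')I,$$
so $|S|\le1+C\varepsilon''\le 2$ throughout the iteration.

A step that raises an eigenvalue has $\det\widetilde A\le\frac12(1+C\varepsilon'')^{d-1}\le\frac23$. As in Appendix C.1, a step that raises none occurs within $C(1+\log\Gamma)$ steps. After it, $\|A^+(A^+)^*-I\|\le4\varepsilon''$. By polar decomposition, $|S^+-O|\le C\varepsilon''$ for some orthogonal $O$.

Stop there, and use the initializations $O'T$, where $O'$ ranges over a net of $\mathrm O(d)$ with mesh $\gamma_1\alpha/(2L)$. The net can be chosen with at most $C(L/\alpha)^{d(d-1)/2}$ elements. For small $\gamma$, the element nearest $O^{-1}$ satisfies the hypothesis of Theorem 5.1(b). ∎

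## Appendix D. Proof of Proposition 4.4

**Two explanations of one scene.** Let $S$ be a translation by a vector of length at most $1$, or an affine map with $|S-I|\le1/2$. Suppose $\|S_\#X_o-X_o\|_{\rm TV}\le\varepsilon$. The scene $X=X_o$ then satisfies (1) and (3) both with $T_\star=I$ and with $T_\star=S^{-1}$. Since $|S|\le2$, any estimate $T$ satisfies
$$
|S-I|\le|TS-S|+|TS-I|\le2|T-I|+|TS-I|.
$$
So the error is at least $|S-I|/3$ under one of the two explanations.

For (a) and (b), use $d+1$ channels with centroids $0,\mathbf e_1/2,\dots,\mathbf e_d/2$, where the $\mathbf e_j$ are the standard basis vectors. Then $s>0$ depends only on $d$.

**Part (a).** Let each channel consist of $N$ equal spikes, spaced $1/N$ apart along $\mathbf e_1$ and centered at its centroid. Translation by $\mathbf e_1/N$ changes each channel by $2/N$ in total variation.

**Part (b).** Let each channel be uniform on a segment of length $N\sigma$, parallel to $\mathbf e_1$ and centered at its centroid. Translation by $(\varepsilon N\sigma/2)\mathbf e_1$ changes each channel by $\varepsilon$ in total variation.

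**Part (c).** Bounded variation makes $\mathcal L_DX_o$ a finite measure in each channel, and $\beta\ge\alpha(1)>0$. Choose $D$ with $|D|=\varepsilon/\beta$ and $\|\mathcal L_DX_o\|_{\rm TV}=\varepsilon$. The difference
$$e^D_\#X_o-X_o=\int_0^1e^{tD}_\#\mathcal L_DX_o\,dt$$
has total variation at most $\varepsilon$. For small $\varepsilon$ we have $|D|/2\le|e^D-I|\le1/2$. Taking $S=e^D$ gives the lower bound.

For the upper bound, recall that $p=1$. As $\sigma\downarrow0$, the norm $\langle D\rangle_\sigma$ increases to $\|\mathcal L_DX_o\|_{\rm TV}$, by Young's inequality and weak lower semicontinuity of total variation. By Dini's theorem, the convergence is uniform on $\{|D|=1\}$. We may therefore fix $\sigma_{\min}\in(0,1]$ with $\alpha(\sigma_{\min})/\sigma_{\min}\ge\beta/2$. For all small $\varepsilon$, Theorem 4.2 applies and gives $\limsup_k\operatorname{err}(T_k)\le C\varepsilon/\beta$. ∎
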